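# ANALYTIC PHASE RETRIEVAL AT THE OPTIMAL RATE FROM THREE TAKENAKA–MALMQUIST BASES

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct three Takenaka–Malmquist orthonormal bases of the Hardy space $H^2(\mathbb D)$ such that the moduli of the coefficients determine every function up to a unimodular constant. No sample value and no adaptive selection is used. On Hardy–Sobolev balls of any order $s\ge3$, with the $H^2$ norm bounded below, the first $N$ intensities in each basis determine the function with error $O(N^{-s})$. No $3N$ continuous real measurements, with or without phases, give a better order. On the same classes the recovery is Hölder stable. We also show that two Takenaka–Malmquist systems never suffice on $H^2$, and that no finite number of them is Lipschitz stable on these classes.

**Key words** phase retrieval; Hardy space; Takenaka–Malmquist system; Blaschke product; optimal recovery; Hölder stability

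**2020 MR Subject Classification** 30H10; 30J10; 42C05; 94A12

## 1 Introduction

A detector usually records the size of a coefficient and loses its phase. We ask how many rational orthogonal expansions of an analytic function must be recorded to make up for this loss, and what the loss costs in accuracy.

For $a\in\mathbb D$ put
$$k_a(z)=\frac1{1-\bar az},\qquad e_a=\sqrt{1-|a|^2}\,k_a,\qquad \phi_a(z)=\frac{z-a}{1-\bar az}.$$
A sequence of *nodes* $a_1,a_2,\dots\in\mathbb D$, with repetitions allowed, defines the Takenaka–Malmquist (TM) system
$$B_n=e_{a_n}\phi_{a_1}\cdots\phi_{a_{n-1}}.\tag{1.1}$$
This system is orthonormal in $H^2=H^2(\mathbb D)$, and it is a basis exactly when $\sum(1-|a_n|)=\infty$. Its first $n$ vectors span $K_\Theta=H^2\ominus\Theta H^2$, where $\Theta=\phi_{a_1}\cdots\phi_{a_n}$. We call the numbers $|\langle f,B_n\rangle|$ the *intensities* of $f$.

Recovery from such data was studied by Li and Zhou [8] and by Qu, Qian, Deng, Li and Zhou [12]. The schemes in [12] start from a known value $f(a)\neq0$ and use nodes that range over the disc, so that infinitely many TM systems are involved. Other phase retrieval problems in the disc are treated in [3, 10, 11].

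For general orthonormal bases of $\mathbb C^d$, $d\ge3$, four bases are necessary and sufficient [2, 6, 7]. In infinite dimension, Carmeli, Heinosaari, Schultz and Toigo [2, §9] observed that two bases fail, and left open whether finitely many suffice. Liehr, Omer, Pineau and Taylor [9] recently obtained uniqueness from two unitary operators, and Lipschitz stability from three, on non-atomic $L^2$ spaces. Their theorems do not cover bases. Indeed, Cahill, Casazza and Daubechies [1] proved that no frame is uniformly stable in infinite dimension, and turned instead to Hölder estimates for well approximable signals. Within a structured family of transforms even uniqueness may be impossible: by Fang and Hou [4], no finite set of fractional Fourier transforms is enough.

We show that the TM family, which has only one free parameter per vector, allows both the least number of bases and the best order of accuracy. Write $\|\cdot\|$ for the $H^2$ norm, and put
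$$\|f\|_s^2=\sum_{k\ge0}(k+1)^{2s}|\hat f(k)|^2,\qquad \operatorname{dist}(f,g)=\min_{|c|=1}\|f-cg\|,$$
$$\mathcal W(s,A)=\{f:\ \|f\|\ge1,\ \|f\|_s\le A\},\qquad A>1.$$

In Section 2 we construct three TM bases $(B_n^t)_{n\ge1}$, $t=-1,0,1$. They do not depend on $f$, $s$ or $A$.

Scheme I, in Section 3, recovers every $f\in H^2$ from its intensities in these bases, up to a unimodular constant. It also recovers every trace class operator from its three diagonals.

Scheme II, in Section 4, is the main result and uses finitely many intensities. Let
$$\delta_N(f,g)=\max_{t}\max_{n\le N}\Big||\langle f,B^t_n\rangle|^2-|\langle g,B^t_n\rangle|^2\Big|.$$
We prove that for $s\ge3$ and $f,g\in\mathcal W(s,A)$,
$$\operatorname{dist}(f,g)\le C_{s,A}\big(N^{-s}+N^{31}\delta_N(f,g)\big).\tag{1.2}$$
Thus exact intensities give the same order of accuracy as $N$ Fourier coefficients with their phases.

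In Section 5 we show that the number three and the order $N^{-s}$ are optimal, and that Lipschitz stability on $\mathcal W(s,A)$ is impossible for finitely many TM systems.

Throughout, $M_\varphi$ is multiplication by $\varphi$, $S=M_z$, and $P_m$ is the projection onto the polynomials of degree less than $m$. We write $(f\otimes f)x=\langle x,f\rangle f$ and $(c_{-1},c_0,c_1)=(1,-2,1)$. Integrals over the circle $\mathbb T$ are normalized. Constants are absolute unless a dependence is indicated.

## 2 The Measurement Vectors: Three Bases Built from Nearly Equal Blaschke Products

The construction alternates two steps. The first makes the three Blaschke products nearly equal, with a prescribed difference. The second adds nodes very close to $\mathbb T$. One quantity must be controlled through both.

A *triple of degree $m$* is a family $\Phi=(\Phi_{-1},\Phi_0,\Phi_1)$ of Blaschke products of degree $m$. Put
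$$R(\Phi)=\inf\{\|\rho\|_\infty:\ \rho-t\in\Phi_tH^\infty\text{ for }t=-1,0,1\}.$$
By Hermite interpolation, $R(\Phi)$ is finite exactly when no two of the $\Phi_t$ share a zero. In that case $K_\Theta$, where $\Theta=\Phi_{-1}\Phi_0\Phi_1$, is the direct sum of the spaces $K_{\Phi_t}$.

Let $J_\Phi$ be the operator on $K_\Theta$ that multiplies $K_{\Phi_t}$ by $t$. It is the restriction of $M_\rho^*$ for every admissible $\rho$. Sarason's theorem [13] states that $\|M_\rho^*|_{K_\Theta}\|=\inf_{h\in H^\infty}\|\rho+\Theta h\|_\infty$. Hence
$$R(\Phi)=\|J_\Phi\|.\tag{2.1}$$

**Lemma 2.1** Let $\Phi$ be a triple of degree $m\geq1$ with $R(\Phi)<m$. Let $u$ be a polynomial with $\deg u\le m$ and $\|u-1\|_\infty\le1/2$. Put $\varepsilon=1/(6m)$. There is a triple $\Psi$ of degree $50m$ such that

(i) $\Phi_t$ divides $\Psi_t$, and $|(\Psi_t/\Phi_t)(0)|\le1/2$;

(ii) $R(\Psi)\le13m$;

(iii) $\Psi_t=\Psi_0-t\varepsilon(u+V)+t^2\varepsilon^2W$ for $t=-1,0,1$, where $V,W\in z^mH^\infty$ and $\|V\|_\infty,\|W\|_\infty\le C$.

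**Proof** We first recall the Schur algorithm. If $\Theta$ is a finite Blaschke product and $\sigma\in H^\infty$ has $\|\sigma\|_\infty<1$, then some Blaschke product $\beta$ of the same degree as $\Theta$ satisfies $\beta-\sigma\in\Theta H^\infty$. For constant $\Theta$ take $\beta=1$. For $\Theta=\phi_a\Theta_1$, obtain $\beta_1$ by induction from $\Theta_1$ and $(\phi_{\sigma(a)}\circ\sigma)/\phi_a$, and take $\beta=\phi_{-\sigma(a)}\circ(\phi_a\beta_1)$.

Apply this with $\Theta=\Phi_{-1}\Phi_0\Phi_1$. Since $R(\Phi)<m$, we get $\beta$ of degree $3m$ with $m\beta-t\in\Phi_tH^\infty$ for $t=-1,0,1$. For real $t\in[-1,1]$ define
$$\Lambda=z^{44m}\beta\Theta,\qquad w_t=\varepsilon u(m\beta-t),\qquad \tilde w_t=\varepsilon z^{44m}\overline{u(1/\bar z)}\,(m-t\beta)\Theta,$$
$$\Psi_t=\frac{\Lambda+w_t}{1+\tilde w_t}.\tag{2.2}$$
Quotients of this form are a classical means of approximating by inner functions. For constant $w_t$ they are the Frostman shifts [5].

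On $\mathbb T$ we have $\tilde w_t=\bar w_t\Lambda$ and $|w_t|\le1/2$. Thus $\Psi_t$ is analytic on $\overline{\mathbb D}$ and unimodular on $\mathbb T$. By Rouché's theorem it is a Blaschke product of degree $\deg\Lambda=50m$.

For $t=-1,0,1$, the product $\Phi_t$ divides both $\Lambda$ and $w_t$. Since $\Lambda/\Phi_t$ and $\tilde w_t$ vanish at $0$, we have $(\Psi_t/\Phi_t)(0)=(w_t/\Phi_t)(0)$. This proves (i).

The function $\rho=m\beta+\Lambda/(\varepsilon u)$ has norm at most $13m$, and
$$\rho-t=\frac{\Lambda+w_t}{\varepsilon u}\in\Psi_tH^\infty.$$
This proves (ii).

The numerator and denominator in (2.2) are affine in $t$, with slopes bounded by $3\varepsilon/2$. The denominator has modulus at least $1/2$. Hence $\|\partial_t\Psi_t\|_\infty\le C\varepsilon$ and $\|\partial_t^2\Psi_t\|_\infty\le C\varepsilon^2$. It follows that
$$V=\frac{\Psi_{-1}-\Psi_1}{2\varepsilon}-u,\qquad W=\frac{\Psi_{-1}-2\Psi_0+\Psi_1}{2\varepsilon^2}$$
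are bounded by $C$. Both lie in $z^mH^\infty$, because $\Psi_t-w_t\in z^mH^\infty$ and $w_t=w_0-t\varepsilon u$. This proves (iii). □

For a bounded operator $T$ on $H^2$, put
$$X_t=M_{\Psi_t}^*TM_{\Psi_t},\qquad Y=18m^2\sum_tc_tX_t.\tag{2.3}$$
Since $18m^2=1/(2\varepsilon^2)$, substituting (iii) gives
$$Y-M_u^*TM_u=M_V^*TM_u+M_{u+V}^*TM_V+M_W^*TM_{\Psi_0}+M_{\Psi_0+\varepsilon^2W}^*TM_W.\tag{2.4}$$
Each term on the right contains $V$ or $W$. Therefore, both in operator norm and in trace norm,
$$\|Y-M_u^*TM_u\|\le C\big(\|T(I-P_m)\|+\|(I-P_m)T\|\big).\tag{2.5}$$
Both schemes rest on the absence of the factor $m^2$ from this bound.

We turn to the second step. Let $p\ge0$ be an integer with $p+1<m/2$, let $\omega\in\mathbb T$, and put
$$G=\{\omega e^{2\pi il/m}:\ 1\le l\le m\},\qquad d_t=m^{-11-4t}.$$
For the system with index $t$, a *round of weight* $v:\mathbb T\to[1,3]$ is the list of nodes $(1-d_tv(\zeta))\zeta$, $\zeta\in G$, ordered by $l$. Put $v_{q,\lambda}(\zeta)=2+\operatorname{Re}(\lambda\zeta^q)$. The *boundary block* consists of ten rounds, with weights
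$$1,\ \ 1,\ \ v_{p,1},\ \ 1,\ \ v_{p,i},\ \ 1,\ \ v_{p+1,1},\ \ 1,\ \ v_{p+1,i},\ \ 1.\tag{2.6}$$
For $a=(1-d)\zeta$ let $b_a=-\bar\zeta\phi_a$, so that
$$1-b_a(z)=\frac{d(1+\bar\zeta z)}{1-\bar az}.\tag{2.7}$$
Let $\Omega_t$ be the product of the $b_a$ over the $10m$ nodes of the block.

**Lemma 2.2** Let $m\ge10^6$, and let $\Psi$ be a triple of degree $50m$ with $R(\Psi)\le13m$. For some $\omega\in\mathbb T$, the triple $(\Psi_t\Omega_t)$ satisfies $R\le39m$.

**Proof** Let $\Omega$ and $\Theta$ be finite Blaschke products. Put $\Pi_\Theta=\sum|e_a|^2$, summed over the zeros of $\Theta$ with multiplicity. Expanding $y\in K_\Theta$ in a TM basis gives $|y|^2\le\|y\|^2\Pi_\Theta$ on $\mathbb T$. The projection of $y$ onto $K_\Omega$ has norm at most $\|y-\Omega y\|$. So the cosine of the angle between the two spaces satisfies
$$\cos^2(K_\Omega,K_\Theta)\le\int_{\mathbb T}|1-\Omega|^2\,\Pi_\Theta.\tag{2.8}$$

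For $|\xi|=1$ we have $|1-(1-d)\xi|^2=d^2+(1-d)|1-\xi|^2$, so $d/|1-(1-d)\xi|$ is nondecreasing in $d$. By (2.7),
$$|1-\Omega_t(\xi)|\le10\sum_{\zeta\in G}\frac{6d_t}{|1-(1-3d_t)\bar\zeta\xi|},\qquad \xi\in\mathbb T.$$
By Minkowski's inequality, the mean square of the right side is at most $1200m^2d_t$, whether the mean is taken over $\xi$ or over $\omega$.

If $t>t'$, then $d_t\le m^{-4}d_{t'}$ and $\Pi_{\Omega_{t'}}\le20m/d_{t'}$. Thus for every $\omega$,
$$\cos^2(K_{\Omega_t},K_{\Omega_{t'}})\le24000/m<1/16.$$
Now take $\Theta=\Psi_{-1}\Psi_0\Psi_1$, for which $\int\Pi_\Theta=150m$. The mean over $\omega$ of $\sum_t\int|1-\Omega_t|^2\Pi_\Theta$ is at most $540000\,m^{-4}<1/16$. We can therefore fix $\omega$ so that the four spaces $K_\Theta,K_{\Omega_{-1}},K_{\Omega_0},K_{\Omega_1}$ have pairwise cosines at most $1/4$.

In particular, no two of the four products share a zero, and $K_{\Psi_t\Omega_t}=K_{\Psi_t}+K_{\Omega_t}$. For vectors $x_1,\dots,x_4$, one from each space,
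$$\tfrac14\sum\|x_l\|^2\le\Big\|\sum x_l\Big\|^2\le\tfrac74\sum\|x_l\|^2.$$
The operator $J$ of the new triple preserves each of the four spaces and has norm at most $13m$ on each. Hence $\|J\|\le13\sqrt7\,m$, and (2.1) completes the proof. □

**Construction of the bases.** Put $m_j=10^6\cdot60^{j-1}$ for $j\ge1$, and fix the following schedule.

- For even $j$, let $u_j=1$, and define $p_j$ by requiring $j/2^{p_j+1}$ to be an odd integer.
- For odd $j$, let $p_j=0$. Let $u_j$ run through the set $\mathcal U$ of polynomials with coefficients in $\mathbb Q+i\mathbb Q$ and $\|u-1\|_\infty<1/2$, in such a way that each occurs infinitely often and $\deg u_j\le j$.

Start the list of nodes with index $t$ with the zeros of $\phi_{t/2}(z^{m_1})$. The function $\rho=2z^{m_1}$ shows that this triple has $R\le2$.

At stage $j$, the three lists define a triple $\Phi$ of degree $m_j$ with $R(\Phi)<m_j$. Apply Lemma 2.1 with $u=u_j$, and append the zeros of $\Psi_t/\Phi_t$ in any order. Then append the boundary block with $p=p_j$ and with $\omega$ from Lemma 2.2. The new triple has degree $m_{j+1}$ and $R\le39m_j<m_{j+1}$, so the construction continues.

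Let $(B_n^t)$ be the resulting TM systems. By Lemma 2.1(i), each stage adds nodes whose moduli have product at most $1/2$. Hence each of the three sums $\sum(1-|a_n|)$ diverges, and all three systems are bases.

## 3 Scheme I: Phase Retrieval on the Whole Hardy Space Based on Partial Sums

**Theorem 3.1** A trace class operator $T$ on $H^2$ is determined by the numbers $\langle TB_n^t,B_n^t\rangle$. In particular, if $f,g\in H^2$ have the same intensities in the three bases, then $f=cg$ with $|c|=1$.

**Proof** For $\varphi,\psi\in H^\infty$ put
$$Q(\varphi,\psi)=\operatorname{tr}(M_\psi^*TM_\varphi)=\sum_{k\ge0}\langle Tz^k\varphi,z^k\psi\rangle.$$
At stage $j$, the first $50m_j$ vectors of the basis with index $t$ span $K_{\Psi_t}$. The corresponding diagonal entries of $T$ therefore sum to $\operatorname{tr}T-\operatorname{tr}X_t$.

We have $\sum c_t=0$, and the right side of (2.5), taken in trace norm, tends to zero as $m\to\infty$. Thus for every $u\in\mathcal U$,
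$$Q(u,u)=-\lim_{j\to\infty,\ u_j=u}18m_j^2\sum_tc_t\sum_{n\le50m_j}\langle TB_n^t,B_n^t\rangle.\tag{3.1}$$

By continuity, the data determine $Q(1+xv,1+xv)$ for every polynomial $v$ and all small real $x$. The coefficient of $x^2$ is $Q(v,v)$. Polarization gives $Q$ on all pairs of polynomials, and then
$$\langle Tz^k,z^l\rangle=Q(z^k,z^l)-Q(z^{k+1},z^{l+1}).$$
This determines $T$. For the last assertion, apply the result to $f\otimes f$ and $g\otimes g$. □

The device of reading a countable family of quadratic forms from ever smaller differences between measurements also appears in [9], for a pair of unitary operators on a non-atomic space.

**Corollary 3.2** Let $f\in H^2$, and let $g_N$ have least norm among the functions $g$ with $\delta_N(f,g)=0$. Then $\operatorname{dist}(f,g_N)\to0$.

**Proof** The constraint set is weakly closed, so $g_N$ exists, and $\|g_N\|\le\|f\|$. By Theorem 3.1, every weakly convergent subsequence has a limit $cf$ with $|c|=1$. The norm bound makes this convergence strong. □

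## 4 Scheme II: Recovery at the Optimal Rate Based on Finitely Many Intensities

**Theorem 4.1** Let $s\ge3$ and $A>1$. Then (1.2) holds for all $f,g\in\mathcal W(s,A)$ and all $N\ge1$. Consequently, for such $f,g$,
$$\operatorname{dist}(f,g)\le C_{s,A}\Big(\sup_N\delta_N(f,g)\Big)^{s/(s+31)}.\tag{4.1}$$

Thus any member of the class that fits the first $N$ exact intensities in each basis recovers $f$ with error $O(N^{-s})$.

The proof uses a linear formula for one column of an operator. For $s>0$ put
$$\|T\|_{(s)}^2=\sum_{k,l\ge0}(k+1)^{2s}(l+1)^{2s}|\langle Tz^l,z^k\rangle|^2.$$
Then $|\langle Tx,y\rangle|\le\|T\|_{(s)}\|x\|_{-s}\|y\|_{-s}$. We use this inequality to extend the form of $T$ to analytic functions with finite $\|\cdot\|_{-s}$ norm. For $s\geq3$ these include the kernels $k_\zeta$ with $|\zeta|=1$.

We have $\|f\|_s^2=\sum_{n\geq0}((n+1)^{2s}-n^{2s})\|S^{*n}f\|^2$, and $M_\varphi^*$ commutes with $S^*$. Hence $\|M_\varphi^*f\|_s\le\|\varphi\|_\infty\|f\|_s$. Applying this to columns and to rows gives
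$$\|M_\psi^*TM_\varphi\|_{(s)}\le\|\varphi\|_\infty\|\psi\|_\infty\|T\|_{(s)}.\tag{4.2}$$

**Lemma 4.2** Let $j$ be even, $m=m_j$ and $p=p_j$. There is a real-linear map $\mathcal L$ from real arrays $y=(y_n^t)_{n\le60m}$ to polynomials of degree less than $m$, with
$$\|\mathcal Ly\|\le Cm^{31}\max|y_n^t|,$$
that has the following property. If $s\ge3$, $T$ is self-adjoint, $\|T\|_{(s)}<\infty$ and $y_n^t=\langle TB_n^t,B_n^t\rangle$, then
$$\|\mathcal Ly-Tz^p\|\le C_sm^{-s}\|T\|_{(s)}+Cm^{-4}\|T\|_{(3)}.\tag{4.3}$$

**Proof** Take $X_t$ and $Y$ from (2.3) at stage $j$. Since $u_j=1$, relations (2.4), (2.5) and (4.2) give
$$\|X_t\|_{(3)}\le\|T\|_{(3)},\qquad \|Y\|_{(s)}\le C\|T\|_{(s)},\qquad \|Y-T\|\le Cm^{-s}\|T\|_{(s)}.\tag{4.4}$$

*Step 1: expansion of the measurement vectors.* Fix $t$, and put $\tau=md_t\le m^{-6}$ and
$$\kappa_\xi(z)=\frac{1+\bar\xi z}{1-\bar\xi z}.$$
For a node $a=(1-d)\xi$, formula (2.7) gives
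$$|1-b_a|\le\frac{2d}{1-|z|},\qquad |1-b_a-d\kappa_\xi|\le\frac{2d^2}{(1-|z|)^2}.$$

Let $h$ be the product of the $b_a$ over an initial part of the block, and let $\Gamma$ be the sum of the corresponding terms $d\kappa_\xi$. The numbers $d$ sum to at most $30\tau$. Since $|b_a|\le1$, telescoping gives
$$\Big|h-1+\sum(1-b_a)\Big|\le\Big(\sum|1-b_a|\Big)^2.$$
Therefore
$$|\Gamma|\le\frac{C\tau}{1-|z|},\qquad |h-1+\Gamma|\le\frac{C\tau^2}{(1-|z|)^2}.$$

Suppose that the next node lies in a round of weight $1$, and write it as $a=(1-d_t)\zeta$. Its measurement vector is $\Psi_the_a$ up to a unimodular constant. Its datum is therefore
$$(1-|a|^2)\langle X_t(hk_a),hk_a\rangle.$$

The quantity $\|\varphi\|_{-3}^2$ is comparable to the area integral of $|\varphi|^2(1-|z|)^5$. For $|c|\le1$, the mean of $|k_c|^2$ on $|z|=r$ is at most $1/(1-r)$. So the bound $|\varphi|\le|k_c|(1-|z|)^{-2}$ implies $\|\varphi\|_{-3}\le C$. Since also $|k_a-k_\zeta|\le d_t|k_a|/(1-|z|)$, we obtain, in the norm $\|\cdot\|_{-3}$,
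$$hk_a=k_a-\Gamma k_\zeta+O(\tau^2),\qquad \Gamma k_\zeta=O(\tau),\qquad k_a=k_\zeta+O(\tau).\tag{4.5}$$

*Step 2: differences of the data.* Consider two successive rounds of weight $1$ in (2.6). Let $v$ be the weight of the round between them, with $v=0$ if there is none. The node $a=(1-d_t)\zeta$ occurs once in each. Let $n<n'$ be these two positions, and define
$$D_{t,v}(\zeta)=\frac{y_n^t-y_{n'}^t}{2\tau(1-|a|^2)}.$$

The nodes at positions $n,\dots,n'-1$ make up one full round of weight $1$, together with the intervening round. Hence the sums $\Gamma,\Gamma'$ belonging to the two positions satisfy
$$\Gamma'-\Gamma=\tau\,\mathcal C[1+v],\qquad\text{where }\ \mathcal C[v]=\frac1m\sum_{\xi\in G}v(\xi)\kappa_\xi.$$
For self-adjoint $X$ we have $\langle Xx,x\rangle-\langle Xx',x'\rangle=\operatorname{Re}\langle X(x-x'),x+x'\rangle$. With (4.4) and (4.5), this gives
$$D_{t,v}(\zeta)=\operatorname{Re}\big\langle X_t(\mathcal C[1+v]k_\zeta),k_\zeta\big\rangle+O(m^{-6}\|T\|_{(3)}).$$

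For $q\in\{p,p+1\}$ and $\lambda\in\{1,i\}$, define
$$Z_{q,\lambda}=18m^2\sum_tc_t\big(D_{t,v_{q,\lambda}}-3D_{t,0}\big).$$
Then, uniformly for $\zeta\in G$,
$$Z_{q,\lambda}(\zeta)=\operatorname{Re}\big\langle Y(\mathcal C[\operatorname{Re}(\lambda\xi^q)]k_\zeta),k_\zeta\big\rangle+O(m^{-4}\|T\|_{(3)}).\tag{4.6}$$

We define $\mathcal Ly$ to be the polynomial of degree less than $m$ whose values on $G$ are
$$\big(Z_{p,1}-iZ_{p,i}\big)-\bar\zeta\big(Z_{p+1,1}-iZ_{p+1,i}\big).\tag{4.7}$$
Put $\|F\|_G^2=m^{-1}\sum_{\zeta\in G}|F(\zeta)|^2$. This equals $\|F\|^2$ for polynomials of degree less than $m$. The bound on $\mathcal L$ follows, because $m^2/(md_t^2)\le m^{31}$.

*Step 3: aliasing.* Put $H_k(\zeta)=\langle Y(z^kk_\zeta),k_\zeta\rangle$. Since $(1-\bar\zeta z)k_\zeta=1$,
$$H_p(\zeta)-\bar\zeta H_{p+1}(\zeta)=(Yz^p)(\zeta).\tag{4.8}$$
For $0<q<m/2$, summation over $G$ gives
$$\mathcal C[\operatorname{Re}(\lambda\xi^q)]=\lambda z^q+\sum_{\mu\ge1}\bar\omega^{\mu m}\big(\lambda z^{\mu m+q}+\bar\lambda z^{\mu m-q}\big).$$
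For $q=0$ the first term is replaced by $\operatorname{Re}\lambda$. Since $H_0$ is real, in both cases the main term of (4.6) differs from $\operatorname{Re}(\lambda H_q)$ by at most $\sum_{\mu\ge1}(|H_{\mu m+q}|+|H_{\mu m-q}|)$.

Splitting a Taylor series into blocks of length $m$ shows that, for $k\geq1$,
$$\|S^{*k}F\|_G\le\sum_{\nu\ge0}\|S^{*(k+\nu m)}F\|\le\|F\|_s\sum_{\nu\ge0}(k+\nu m)^{-s}.\tag{4.9}$$
Moreover,
$$H_k(\zeta)=\sum_{l\ge0}\zeta^l\,\overline{(S^{*k}Yz^l)(\zeta)},\qquad \sum_{l\geq0}\|Yz^l\|_s\le C\|Y\|_{(s)},$$
the second relation by the Cauchy–Schwarz inequality. Consequently
$$\sum_{\mu\ge1}\|H_{\mu m\pm q}\|_G\le C\|Y\|_{(s)}\sum_{\mu\ge1,\ \nu\ge0}\Big(\frac{(\mu+\nu)m}2\Big)^{-s}\le C_sm^{-s}\|T\|_{(s)}.$$

Now $H_q=\operatorname{Re}H_q-i\operatorname{Re}(iH_q)$. By (4.6)–(4.8), the norm $\|\mathcal Ly-Yz^p\|_G$ is therefore bounded by the right side of (4.3). Finally,
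$$\|\mathcal Ly-Tz^p\|\le\|\mathcal Ly-Yz^p\|_G+\|S^{*m}Yz^p\|_G+\|S^{*m}Yz^p\|+\|Y-T\|.$$
The last three terms are at most $C_sm^{-s}\|T\|_{(s)}$ by (4.4) and (4.9). □

**Proof of Theorem 4.1** Constants may now depend on $s$ and $A$. Since $\operatorname{dist}(f,g)\le2A$, we may assume that $N$ is large.

Let $P=\lceil2A\rceil$. Then $\|S^{*P}f\|\le1/2$, so $|\hat f(p)|\ge1/(2\sqrt P)$ for some $p<P$. After multiplying $f$ and $g$ by unimodular constants, we have $\hat f(p)>0$ and $\hat g(p)\ge0$.

Put $T=f\otimes f-g\otimes g$. Then
$$Tz^p=\hat f(p)f-\hat g(p)g,\qquad \langle Tz^p,z^p\rangle=\hat f(p)^2-\hat g(p)^2.$$
The second identity gives $|\hat f(p)-\hat g(p)|\le C\|Tz^p\|$. The first then gives
$$\|f-g\|\le C\|Tz^p\|.$$

The even indices $j$ with $p_j=p$ form an arithmetic progression with difference $2^{p+2}$. For one of them, $m=m_j$ satisfies $cN\le m\le N/60$, where $c>0$ depends only on $A$. We have $\|T\|_{(s)}\le2A^2$ and
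$$\|T\|_{(3)}\le2A\|f-g\|_3\le2A\big(m^3\|f-g\|+2Am^{3-s}\big).$$
Lemma 4.2 therefore yields
$$\|f-g\|\le C\big(m^{31}\delta_N(f,g)+m^{-s}+m^{-1}\|f-g\|\big).$$
For large $N$ the last term is absorbed by the left side, and (1.2) follows.

For (4.1), put $\delta=\sup_N\delta_N(f,g)$. If $0<\delta\le1$, take $N=\lceil\delta^{-1/(s+31)}\rceil$. The cases $\delta=0$ and $\delta>1$ are immediate. □

**Remark 4.3** Formula (4.7) requires only differences of squared intensities and one discrete Fourier transform. By (4.3), for $f\in\mathcal W(s,A)$ with $s\geq3$ it gives $\overline{\hat f(p)}f$ directly, with error $O(m^{-\min(s,4)})$. For $s>4$ the full rate is obtained by fitting the data, as in Theorem 4.1.

## 5 Optimality

**Theorem 5.1** Let $s>0$ and $A>1$.

(i) For any two TM systems and any finite set $Z\subset\mathbb D$, there are two non-proportional rational functions in $H^2$ with the same intensities and the same values on $Z$.

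(ii) Suppose that a deterministic procedure builds two TM systems node by node, in any order, seeing only the intensities of the vectors chosen so far. Then two non-proportional functions in $H^2$ produce the same nodes and the same intensities.

(iii) For every continuous map $\mathcal N:\mathcal W(s,A)\to\mathbb R^{3N}$, there are $f,g\in\mathcal W(s,A)$ with $\mathcal N(f)=\mathcal N(g)$ and $\operatorname{dist}(f,g)\ge c_{s,A}N^{-s}$.

(iv) For any finite family of TM systems, an estimate of the form (4.1) on $\mathcal W(s,A)$ can hold only with an exponent at most $s/(s+\frac12)$.

**Proof** (i) We adapt the argument of [2, Proposition 1]. Denote the systems by $(B_n)$ and $(B_n')$. Choose unimodular $\theta_n$ with $\langle B_1,B_n'\rangle\in\mathbb R\theta_n$. By counting dimensions, some nonzero finite real combination $v$ of the vectors $i\theta_nB_n'$ is orthogonal to $B_1$ and vanishes on $Z$. The functions $B_1\pm v$ have the required properties.

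(ii) We may assume that the procedure never stops. Answer its $n$-th query with $2^{-n}$ for as long as it extends only the system $(B_n)$ with which it began. If it never turns to the other system, use $\pm\frac12B_1+\sum_{n\ge2}2^{-n}B_n$.

Otherwise it opens the second system, with a node $b$, after $r\ge1$ queries. If $r=1$ and $e_b=B_1$, use $\frac12B_1\pm y$ with any nonzero $y\perp B_1$.

In the remaining cases put $y=2^{-r-1}e_b$ and $y_n=\langle y,B_n\rangle$. Choose $x=\sum_{n\le r}x_nB_n$ with
$$\operatorname{Re}(x_n\bar y_n)=0,\qquad |x_n|^2+|y_n|^2=4^{-n}\qquad(n\le r).$$
All the $x_n$ are nonzero. After changing the sign of $x_1$ if necessary, $x$ and $y$ are linearly independent.

Both $x+y$ and $x-y$ produce the first $r$ answers. They have the same intensity against $e_b$, since $\operatorname{Re}\langle x,y\rangle=0$. Every later vector of the first system is orthogonal to $x$, and every later vector of the second is orthogonal to $y$. So all later answers agree as well.

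(iii) Let $v$ range over the sphere $\|v\|=\min(1,A-1)(2N+1)^{-s}$ in the span of $z,\dots,z^{2N}$. This sphere has dimension $4N-1\ge3N$, and $1\pm v\in\mathcal W(s,A)$. By the Borsuk–Ulam theorem, $\mathcal N(1+v)=\mathcal N(1-v)$ for some $v$. We have $\operatorname{dist}(1+v,1-v)=2\|v\|$.

(iv) For $0<r<1$ and $\zeta\in\mathbb T$, put
$$f_\pm=\frac{1+A}2\pm\eta\,e_{r\zeta},\qquad \eta=c(1-r)^s.$$
Since $\|e_{r\zeta}\|_s\le C_s(1-r)^{-s}$, both functions lie in $\mathcal W(s,A)$ for a small $c=c_{s,A}>0$. Also $\langle f_+,f_-\rangle>0$, so $\operatorname{dist}(f_+,f_-)=2\eta$.

For one TM system with nodes $a_n$,
$$\sum_n\Big||\langle f_+,B_n\rangle|^2-|\langle f_-,B_n\rangle|^2\Big|\le4A\eta\sqrt{1-r^2}\sum_n|B_n(0)|\,|e_{a_n}(r\zeta)|.$$
The mean over $\zeta$ of the last sum is at most
$$C\log\frac2{1-r}\ \sum_n(1-|a_n|^2)\prod_{l<n}|a_l|\le2C\log\frac2{1-r},$$
because $\sum_n(1-|a_n|)\prod_{l<n}|a_l|$ telescopes.

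Add these bounds over the finite family. For a suitable $\zeta$, all differences of squared intensities are
$$O\Big((1-r)^{s+1/2}\log\frac2{1-r}\Big),$$
while the distance is $2c(1-r)^s$. Letting $r\to1$ proves (iv). □

**Remark 5.2** For $s\ge3$, the supremum of the Hölder exponents attainable on $\mathcal W(s,A)$ with three TM bases lies between $s/(s+31)$ and $s/(s+\frac12)$. We do not determine it. We also do not know whether the rate $N^{-s}$ can be attained for $0<s<3$, where we prove only uniqueness and convergence. The constants in the construction were chosen to keep the proofs short, and we make no claim about numerical efficiency.
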